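\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dH}{d_{\mathrm{Haus}}}
\newcommand{\co}{\overline{\mathrm{co}}\,}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{Sol}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hypD}{Hypotheses (D)}
\newtheorem*{hypOCP}{Hypotheses (OCP)}

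\title{A Short Proof of the Compactness and Relaxation Theorems\\ for Differential Inclusions in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the existence, compactness and relaxation theorems of Bonnet and Frankowska for differential inclusions on compactly supported probability measures, under their sublinearity and local Lipschitz assumptions. The inclusion is rewritten as an inclusion for the flow map in a Hilbert space. Compactness, for convex velocity sets, then follows from a family of scalar inequalities, and relaxation from a greedy choice of velocities followed by a Picard iteration. The compactness argument needs only continuity with respect to the measure. It therefore yields optimal controls for feasible mean-field Mayer problems with convex velocity sets and continuously varying control sets.
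\end{abstract}

\section{Introduction}

A large population of interacting agents is commonly described by a curve of probability measures $\mu(\cdot)$, transported by a velocity field which depends on the population itself. When a planner acts on the system, this field is chosen at each time in a set $V(t,\mu(t))$. Bonnet and Frankowska \cite{BF20} accordingly introduced the \textit{differential inclusion}
\begin{equation}
\label{eq:Inc}
\partial_t \mu(t) \in -\Div\big(V(t,\mu(t))\mu(t)\big), \qquad \mu(0)=\mu^0 .
\end{equation}
For compactly supported data and under Cauchy--Lipschitz assumptions, their main results say that solutions exist, that they form a compact set if $V$ has convex values, and that in general they are dense among the solutions of the convexified inclusion. The existence of mean-field optimal controls is derived from compactness.

In \cite{BF20}, compactness is obtained from weak compactness in $L^1([0,T],W^{1,p})$, Morrey's embedding and Mazur's lemma. The proof of relaxation is outlined there, and combines Aumann's theorem on set-valued integrals with a Wasserstein version of Filippov's estimate. Complete proofs appear in \cite{BF21}, where they rest on stability estimates derived from the superposition principle. The later article \cite{BF24} streamlines the theory and extends it to unbounded supports, which we do not treat. It still uses a weak compactness criterion for Bochner integrable maps, Aumann's theorem, and stability and Filippov estimates in Wasserstein spaces.

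Our proof uses neither weak compactness, nor a convexity theorem for integrals, nor the superposition principle. We show that the solutions of \eqref{eq:Inc} are exactly the images of $\mu^0$ under the solutions of an ordinary inclusion
\begin{equation*}
\dot X(t)\in F(t,X(t))
\end{equation*}
with compact values in the Hilbert space $L^2(\mu^0;\R^d)$. Three lemmas of a few lines each finish the argument. First, relaxed trajectories are characterised by scalar integral inequalities, which pass to the limit. Second, a greedy rule turns a relaxed trajectory into an approximate solution of the original inclusion in integral form. Third, Picard iteration corrects any approximate solution into an exact one, which gives both existence and relaxation. The first lemma does not use Lipschitz dependence on the measure. This is useful for optimal control, because the hypotheses of \cite[Section 4]{BF20} do not in general imply such a dependence.

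The individual ideas have a long history. Representing measures by square-integrable maps is the lifting of Lions \cite{Cardaliaguet}. The closest use of it that we know is by Cavagnari, Lisini, Orrieri and Savar\'e \cite{CLOS}, who compare Lagrangian and Eulerian control problems and prove a chattering theorem when each agent has its own control. Passing to the limit through support functions is classical, see e.g.\ \cite[Section 3.1]{Clarke}, and the iteration is that of Filippov \cite{Filippov}. The greedy rule is the extremal shift of Krasovskii and Subbotin \cite{KS}, and its estimate is the one behind Blackwell's approachability theorem \cite{Blackwell}. See \cite{Donchev} for related square-root estimates for inclusions in Hilbert spaces, and \cite{Averboukh} for the extremal shift in mean-field type games. Relaxation theorems in Banach spaces are also well known \cite{Papageorgiou,Frankowska}, although we invoke none of them. Our contribution is the reduction of \eqref{eq:Inc} to this elementary setting and the short proof that results.

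\medskip

Section \ref{sec:Preli} lists the standard facts that we use. In Section \ref{sec:Inc} we state and prove the main theorem. Section \ref{sec:OCP} deals with the Mayer problem, and Section \ref{sec:Example} gives an example in which the control sets are not Lipschitz in the measure.

\section{Preliminaries}
\label{sec:Preli}

Throughout, a \textit{ball} is a set $B_r:=\{x\in\R^d : |x|\le r\}$. The projection $\pi_B$ onto a ball $B$ is $1$-Lipschitz and satisfies $|\pi_B(x)|\le|x|$. Measurability on $[0,T]$ is in the sense of Lebesgue, and $\|\cdot\|_1$ is the norm of $L^1([0,T])$. A function of $(t,z)$ is \textit{Carath\'eodory} if it is measurable in $t$ and, for almost every $t$, continuous in $z$.

Let $\Pcal_c(\R^d)$ be the set of compactly supported probability measures, $\Pcal(K)$ the set of those supported in $K$, and $\M_1(\mu):=\int|x|\dd\mu(x)$. We use the Wasserstein distance $W_1(\mu,\nu)$, the least value of $\int|x-y|\dd\gamma(x,y)$ over the couplings $\gamma$ of $\mu$ and $\nu$. For $X,Y\in L^2(\mu^0;\R^d)$, the coupling $(X,Y)_\#\mu^0$ gives
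\begin{equation}
\label{eq:W1}
W_1(X_\#\mu^0,Y_\#\mu^0)\le\|X-Y\|_{L^2(\mu^0)} .
\end{equation}
Sets of curves of measures carry the distance $\sup_t W_1(\mu(t),\nu(t))$. A continuous curve $\mu:[0,T]\to\Pcal_c(\R^d)$ solves the \textit{continuity equation}
\begin{equation}
\label{eq:CE}
\partial_t\mu(t)+\Div\big(v(t)\mu(t)\big)=0,\qquad\mu(0)=\mu^0,
\end{equation}
if it starts at $\mu^0$ and the equation holds in the sense of distributions on $(0,T)\times\R^d$. We rely on the method of characteristics, see \cite[Section 8.1]{AGS}.

\begin{thm}
\label{thm:Char}
Let $\mu^0\in\Pcal_c(\R^d)$, and let $v$ be a Carath\'eodory field with $|v(t,x)|\le b(t)$ and $\Lip(v(t);\R^d)\le l(t)$, where $b,l\in L^1([0,T])$. Then the equation $\Phi_t(x)=x+\int_0^tv(s,\Phi_s(x))\dd s$ defines a unique flow, $\Lip(\Phi_t;\R^d)\le e^{\|l\|_1}$, and $t\mapsto(\Phi_t)_\#\mu^0$ is the only solution of \eqref{eq:CE}.
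\end{thm}

Let $S$ be a complete separable metric space, and let $\dH$ denote the Hausdorff distance. A map $G:[0,T]\rightrightarrows S$ with non-empty closed values is \textit{measurable} if $\{t:G(t)\cap O\ne\emptyset\}$ is measurable for every open set $O$, or equivalently if $t\mapsto\dist(s,G(t))$ is measurable for every $s\in S$. If $G(t,z)$ is measurable in $t$ and $\dH$-continuous in $z$, then $t\mapsto G(t,z(t))$ is measurable for each continuous curve $z(\cdot)$, as one sees by approximating $z(\cdot)$ with step functions. All our selections come from the measurable maximum theorem \cite[Theorem 18.19]{AB}.

\begin{thm}
\label{thm:Select}
Let $G:[0,T]\rightrightarrows S$ be measurable with non-empty compact values, and let $g:[0,T]\times S\to\R$ be Carath\'eodory. Then $t\mapsto\min_{s\in G(t)}g(t,s)$ is measurable, and the minimum is attained almost everywhere along a measurable selection of $G$.
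\end{thm}

We also use three textbook facts. For $K$ compact, a map $v:[0,T]\to C^0(K,\R^d)$ is measurable if and only if $t\mapsto v(t)(x)$ is measurable for each $x$. In a separable Banach space, taking closed convex hulls preserves compactness and measurability \cite[Theorem 8.2.2]{AF}, and does not increase $\dH$. Finally, an absolutely continuous curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative \cite{DU}.

\section{Differential inclusions in Wasserstein spaces}
\label{sec:Inc}

Let $V:[0,T]\times\Pcal_c(\R^d)\rightrightarrows C^0(\R^d,\R^d)$. For $K$ compact, $V_K(t,\mu)\subset C^0(K,\R^d)$ denotes the set of restrictions to $K$ of the elements of $V(t,\mu)$. As in \cite{BF20}, $\co V(t,\mu)$ is the set of fields whose restriction to each compact set $K$ lies in the closed convex hull of $V_K(t,\mu)$.

\begin{Def}
\label{def:Sol}
An absolutely continuous curve $\mu:[0,T]\to\Pcal_c(\R^d)$ is a \textit{solution} of \eqref{eq:Inc} if, for some ball $B$ containing the supports of all the $\mu(t)$, it solves \eqref{eq:CE} for a measurable selection $v(t)\in V_B(t,\mu(t))$. For a fixed $\mu^0$, the set of solutions is denoted by $\Sol(V)$.
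\end{Def}

Measurability of the velocity is thus required on a ball containing the motion, which is how the definition is used in \cite[proof of Proposition 2]{BF20}. We compare this with measurability on all of $\R^d$ in Section \ref{sec:Global}.

\begin{hypD}
There is $m\in L^1([0,T],\R_+)$, and for each ball $K$ there are $l_K,L_K\in L^1([0,T],\R_+)$, with the following properties. The last three are required for almost every $t$.
\begin{enumerate}
\item[$(i)$] For each $\mu\in\Pcal_c(\R^d)$, the map $V_K(\cdot,\mu)$ is measurable and has non-empty closed values.
\item[$(ii)$] $|v(x)|\le m(t)(1+|x|+\M_1(\mu))$ for $\mu\in\Pcal_c(\R^d)$, $v\in V(t,\mu)$ and $x\in\R^d$.
\item[$(iii)$] $\Lip(v;K)\le l_K(t)$ for $\mu\in\Pcal(K)$ and $v\in V(t,\mu)$.
\item[$(iv)$] $\dH(V_K(t,\mu),V_K(t,\nu))\le L_K(t)W_1(\mu,\nu)$ for $\mu,\nu\in\Pcal(K)$.
\end{enumerate}
\end{hypD}

These are the hypotheses of \cite{BF20}, except that we need them only for balls. We write \textbf{(D$'$)} for the weaker set of hypotheses in which $(iv)$ is replaced by the $\dH$-continuity of $V_K(t,\cdot)$ on $\Pcal(K)$.

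\begin{thm}
\label{thm:Main}
Suppose that $V$ satisfies \textnormal{(D$'$)}, let $\mu^0\in\Pcal(B_r)$, and put
\begin{equation*}
R:=\big(r+\tfrac12\big)e^{2\|m\|_1}-\tfrac12,\qquad c(t):=(1+2R)\,m(t).
\end{equation*}
\begin{enumerate}
\item[$(a)$] \textnormal{(Bounds)} Every $\mu(\cdot)\in\Sol(V)$ satisfies $\supp\mu(t)\subset B_R$ and $W_1(\mu(s),\mu(t))\le\int_s^tc(\tau)\dd\tau$ for $0\le s\le t\le T$.
\item[$(b)$] \textnormal{(Compactness)} If $V$ has convex values, then $\Sol(V)$ is compact.
\item[$(c)$] \textnormal{(Existence and relaxation)} If $V$ satisfies \textnormal{(D)}, then $\Sol(V)$ is non-empty and its closure is $\Sol(\co V)$.
\end{enumerate}
\end{thm}

This statement contains Theorems 3, 4 and 5 of \cite{BF20}. Its three parts are proved in the next three subsections.

\subsection{The inclusion satisfied by the flow}

Fix $K:=B_R$ and $\pi:=\pi_K$. Let $H:=L^2(\mu^0;\R^d)$, a separable Hilbert space with norm $\|\cdot\|$. For $X\in H$, define
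\begin{equation*}
[X]:=(\pi\circ X)_\#\mu^0\in\Pcal(K),\qquad F(t,X):=\big\{v\circ\pi\circ X : v\in V_K(t,[X])\big\}\subset H .
\end{equation*}
The set $V_K(t,[X])$ is compact by the Ascoli--Arzel\`a theorem, and $F(t,X)$ is its image under a continuous linear map. Thus $F(t,X)$ is non-empty and compact, and by $(ii)$ its elements have norm at most $c(t)$. It is measurable in $t$, because $\dist(f,F(\cdot,X))$ is measurable by Theorem \ref{thm:Select}. By $(iii)$,
\begin{equation}
\label{eq:Cont}
\dH\big(F(t,X),F(t,Y)\big)\le l_K(t)\|X-Y\|+\dH\big(V_K(t,[X]),V_K(t,[Y])\big),
\end{equation}
while $W_1([X],[Y])\le\|X-Y\|$ by \eqref{eq:W1}. Hence $F(t,\cdot)$ is $\dH$-continuous.

Let $\Scal(F)$ be the set of absolutely continuous curves $X:[0,T]\to H$ such that $X(0)=\Id$ and $\dot X(t)\in F(t,X(t))$ almost everywhere. The set $\Scal(\co F)$ is defined likewise.

\begin{prop}
\label{prop:Lift}
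Under \textnormal{(D$'$)}, $\Sol(V)$ is the image of $\Scal(F)$ under the continuous map $X(\cdot)\mapsto[X(\cdot)]$. Moreover, $\Scal(F)$ is relatively compact in $C^0([0,T],H)$.
\end{prop}

\begin{proof}
We start with an observation used in both directions. Let $B$ be a ball and $v(t)\in V_B(t,\mu(t))$ a measurable selection, where $\mu(t)\in\Pcal(B)$. By $(ii)$ and $(iii)$, Theorem \ref{thm:Char} applies to the field $v(t)\circ\pi_B$. By Fubini's theorem, its flow satisfies
\begin{equation}
\label{eq:Flow}
\Phi_t=\Id+\int_0^tv(s)\circ\pi_B\circ\Phi_s\dd s\qquad\text{in } H.
\end{equation}
Furthermore,
\begin{equation}
\label{eq:Radius}
\mu(t)=(\pi_B\circ\Phi_t)_\#\mu^0\ \text{ for all } t\quad\Longrightarrow\quad\Phi_t(\supp\mu^0)\subset K\ \text{ for all } t.
\end{equation}
Indeed, $a(t):=\max_{\supp\mu^0}|\Phi_t|$ then bounds $\M_1(\mu(t))$. So $(ii)$ gives $a(t)\le r+\int_0^tm(s)(1+2a(s))\dd s$, and $a\le R$ by Gr\"onwall's lemma.

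Let $\mu(\cdot)\in\Sol(V)$, with $B$ and $v$ as in Definition \ref{def:Sol}. Since $\mu(t)\in\Pcal(B)$, Theorem \ref{thm:Char} gives $\mu(t)=(\Phi_t)_\#\mu^0=(\pi_B\circ\Phi_t)_\#\mu^0$. By \eqref{eq:Radius}, $\Phi_t$ takes its values in $B\cap K$, $\mu^0$-almost everywhere. Hence $\mu(t)=[\Phi_t]$, and if $w\in V(t,\mu(t))$ extends $v(t)$, then
\begin{equation*}
v(t)\circ\pi_B\circ\Phi_t=w\circ\pi\circ\Phi_t\in F(t,\Phi_t).
\end{equation*}
By \eqref{eq:Flow}, the curve $t\mapsto\Phi_t$ belongs to $\Scal(F)$.

Conversely, let $X(\cdot)\in\Scal(F)$ and $\mu(t):=[X(t)]$, an absolutely continuous curve by \eqref{eq:W1}. Minimising $\|\dot X(t)-v\circ\pi\circ X(t)\|$ over $v\in V_K(t,\mu(t))$, we get from Theorem \ref{thm:Select} a measurable selection with $\dot X(t)=v(t)\circ\pi\circ X(t)$. Comparison with \eqref{eq:Flow}, for $B=K$, gives $\|X(t)-\Phi_t\|\le\int_0^tl_K(s)\|X(s)-\Phi_s\|\dd s$, so that $X(t)=\Phi_t$. Now \eqref{eq:Radius} yields $\mu(t)=(\Phi_t)_\#\mu^0$, and $\mu(\cdot)\in\Sol(V)$ by Theorem \ref{thm:Char}.

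We have just represented each element of $\Scal(F)$ by a flow with $\Phi_0=\Id$ and
\begin{equation*}
|\Phi_t(x)-\Phi_s(y)|\le e^{\|l_K\|_1}|x-y|+\int_s^tc(\tau)\dd\tau\qquad(s\le t).
\end{equation*}
Relative compactness follows from the Ascoli--Arzel\`a theorem on $[0,T]\times\supp\mu^0$.
\end{proof}

Since $[X(t)]\in\Pcal(K)$ and $\|\dot X(t)\|\le c(t)$, this proves Theorem \ref{thm:Main}$(a)$.

\subsection{Compactness}

Consider the support function $\sigma(t,X,p):=\max_{f\in F(t,X)}\langle p,f\rangle$. It is measurable in $t$, continuous in $(X,p)$, and bounded in absolute value by $c(t)\|p\|$.

\begin{lem}
\label{lem:Support}
Under \textnormal{(D$'$)}, a curve $X(\cdot)\in C^0([0,T],H)$ with $X(0)=\Id$ belongs to $\Scal(\co F)$ if and only if
\begin{equation}
\label{eq:Support}
\langle p,X(t)-X(s)\rangle\le\int_s^t\sigma(\tau,X(\tau),p)\dd\tau\qquad\text{for all } p\in H \text{ and } s\le t .
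\end{equation}
\end{lem}

\begin{proof}
Necessity follows by integration, since $F(t,X)$ and its closed convex hull have the same support function. Conversely, the choice $p=X(t)-X(s)$ in \eqref{eq:Support} gives $\|X(t)-X(s)\|\le\int_s^tc(\tau)\dd\tau$, so $X(\cdot)$ is absolutely continuous. Differentiating \eqref{eq:Support}, we find that outside one null set of times, $\langle p,\dot X(t)\rangle\le\sigma(t,X(t),p)$ for all $p$ in a countable dense subset of $H$. By continuity this holds for all $p$, and the separation theorem gives $\dot X(t)\in\co F(t,X(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}$(b)$]
If $V$ has convex values, then $F=\co F$. The inequalities \eqref{eq:Support} pass to uniform limits by dominated convergence, so $\Scal(F)$ is closed. By Proposition \ref{prop:Lift} it is compact, and so is its continuous image $\Sol(V)$.
\end{proof}

\subsection{Existence, relaxation and value functions}

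In this subsection we assume (D). By \eqref{eq:Cont}, the map $F(t,\cdot)$ is then Lipschitz with constant $k(t):=l_K(t)+L_K(t)$.

\begin{lem}
\label{lem:Greedy}
For every $X(\cdot)\in\Scal(\co F)$ and every integer $N\ge1$, there is a measurable selection $f(t)\in F(t,X(t))$ such that the error $e(t):=X(t)-\Id-\int_0^tf(s)\dd s$ satisfies $\|e(t)\|\le2\|c\|_1/\sqrt N$ on $[0,T]$.
\end{lem}

\begin{proof}
Choose $0=t_0\le\dots\le t_N=T$ so that $c$ has integral $\|c\|_1/N$ on each $[t_i,t_{i+1}]$. Once $f$ is known up to time $t_i$, use Theorem \ref{thm:Select} to let $f(t)$ maximise $\langle e(t_i),\cdot\rangle$ over $F(t,X(t))$ for $t\in(t_i,t_{i+1}]$. Since $\dot X(t)\in\co F(t,X(t))$, the derivative $\dot e=\dot X-f$ satisfies $\langle e(t_i),\dot e(t)\rangle\le0$ and $\|\dot e(t)\|\le2c(t)$ almost everywhere on this interval. Hence, for $t\in[t_i,t_{i+1}]$,
\begin{equation*}
\|e(t)\|^2\le\|e(t_i)\|^2+\|e(t)-e(t_i)\|^2\le\|e(t_i)\|^2+4\|c\|_1^2/N^2 .
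\end{equation*}
As $e(0)=0$ and there are $N$ intervals, $\|e(t)\|^2\le4\|c\|_1^2/N$.
\end{proof}

\begin{lem}
\label{lem:Picard}
Let $X_0(\cdot)\in C^0([0,T],H)$, and let $f_0(t)\in F(t,X_0(t))$ be a measurable selection with $\|X_0(t)-\Id-\int_0^tf_0(s)\dd s\|\le\varepsilon$ on $[0,T]$. Then some $Y(\cdot)\in\Scal(F)$ satisfies $\|Y(t)-X_0(t)\|\le\varepsilon e^{\|k\|_1}$ on $[0,T]$.
\end{lem}

\begin{proof}
Define recursively $X_{n+1}(t):=\Id+\int_0^tf_n(s)\dd s$, and let $f_{n+1}(t)$ be a point of $F(t,X_{n+1}(t))$ nearest to $f_n(t)$, chosen measurably by Theorem \ref{thm:Select}. With $\kappa(t):=\int_0^tk(s)\dd s$, we have
\begin{equation*}
\|f_{n+1}(t)-f_n(t)\|\le k(t)\|X_{n+1}(t)-X_n(t)\|,\qquad\|X_{n+1}(t)-X_n(t)\|\le\varepsilon\,\frac{\kappa(t)^n}{n!}.
\end{equation*}
The first inequality is the Lipschitz property of $F$, and the second follows by induction on integrating the first. Thus $X_n$ converges uniformly to a curve $Y$ within $\varepsilon e^{\|k\|_1}$ of $X_0$. The $f_n$, which are dominated by $c$, converge almost everywhere to some $f$. In the limit, $Y(t)=\Id+\int_0^tf(s)\dd s$ and $f(t)\in F(t,Y(t))$, since $F(t,\cdot)$ is continuous with closed values.
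\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}$(c)$]
Lemma \ref{lem:Picard}, applied to $X_0\equiv\Id$ with any measurable selection $f_0$ and $\varepsilon=\|c\|_1$, shows that $\Scal(F)$ is non-empty. Lemmas \ref{lem:Greedy} and \ref{lem:Picard} together show that it is dense in $\Scal(\co F)$.

To return to measures, we check that $(\co V)_B=\co(V_B)$ for every ball $B$ and almost every $t$. The inclusion $\subset$ holds by definition. For the other, take a sequence of convex combinations of elements of $V(t,\mu)$ which converges uniformly on $B$. By $(ii)$ and $(iii)$, it is bounded and equi-Lipschitz on each ball of large integer radius. A subsequence therefore converges locally uniformly on $\R^d$, and its limit lies in $\co V(t,\mu)$.

Conditions $(i)$--$(iv)$ are preserved by closed convex hulls, so $\co V$ satisfies (D) with the same functions $m,l_K,L_K$. The map on $H$ associated with $\co V$ is $\co F$, because a continuous linear map commutes with taking the closed convex hull of a compact set. Proposition \ref{prop:Lift}, applied to $V$ and to $\co V$, now shows that $\Sol(V)$ is non-empty and dense in $\Sol(\co V)$. The latter set is closed by part $(b)$.
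\end{proof}

\begin{cor}
Assume \textnormal{(D)} and let $\varphi:\Pcal_c(\R^d)\to\R$ be $W_1$-continuous. For any initial time $\tau\in[0,T]$ and initial measure in $\Pcal_c(\R^d)$, the infimum of $\varphi(\mu(T))$ over the solutions is the same for $V$ and for $\co V$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:Main}$(c)$ on $[\tau,T]$. A continuous function has the same infimum on a set and on its closure.
\end{proof}

\subsection{Selections defined on the whole space}
\label{sec:Global}

The proof of Theorem \ref{thm:Main} is complete. We now compare Definition \ref{def:Sol} with its variant in which \eqref{eq:CE} is driven by a \textit{global selection}, that is, a Carath\'eodory field on $[0,T]\times\R^d$ with $v(t)\in V(t,\mu(t))$ almost everywhere.

\begin{prop}
\label{prop:Global}
Assume \textnormal{(D$'$)}. An absolutely continuous curve in $\Pcal_c(\R^d)$ which solves \eqref{eq:CE} for a global selection belongs to $\Sol(V)$. The converse holds if the values of $V$ are closed under locally uniform convergence.
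\end{prop}

\begin{proof}
For the first claim, we need only the classical fact that the supports stay in one ball. Since $\M_1(\mu(\cdot))$ is bounded, $|v(t,x)|\le b(t)(1+|x|)$ with $b$ integrable. The function $g(x):=\frac12\log(1+|x|^2)$ then satisfies $\langle\nabla g,v\rangle\le2b$. Let $\chi:\R\to[0,1]$ be smooth and non-increasing, equal to $1$ on $g(\supp\mu^0)$ and to $0$ near $+\infty$. Put $\phi(t,x):=\chi\big(g(x)-2\int_0^tb(s)\dd s\big)$. Then $\phi$ vanishes outside a fixed ball, and $\partial_t\phi+\langle\nabla\phi,v\rangle\ge0$. Approximating $b$ in $L^1$ by smooth functions, we may test \eqref{eq:CE} with $\phi$. This gives $\int\phi(t,\cdot)\dd\mu(t)\ge1$, so $\mu(t)$ is supported in that ball.

For the converse, let $\mu(\cdot)$, $B$ and $v$ be as in Definition \ref{def:Sol}. The sets $V(t,\mu(t))$ are compact in the separable Fr\'echet space $C^0(\R^d,\R^d)$ by the Ascoli--Arzel\`a theorem. They depend measurably on $t$, because their restrictions to all large balls do. Minimising $\|w_{|B}-v(t)\|_{C^0}$ over $w\in V(t,\mu(t))$ yields a global selection which extends $v$.
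\end{proof}

\begin{rmk}
Under (D) alone, global selections need not exist, so an existence theorem in this generality requires the local reading of measurability. Let $d=1$, let $A\subset[0,T]$ be non-measurable, and let $V(t,\mu)$ consist of the $1$-Lipschitz functions $\R\to[0,1]$ that equal $\mathbf 1_A(t)$ outside some bounded set. For a ball $K$, the set $V_K(t,\mu)$ consists of all $1$-Lipschitz functions $K\to[0,1]$, so (D) holds. A global selection would make $\mathbf 1_A(t)=\lim_{j\to\infty}v(t,j)$ measurable.
\end{rmk}

\section{Optimal controls for a mean-field Mayer problem}
\label{sec:OCP}

Let $\mu^0\in\Pcal_c(\R^d)$ and let $\Ucal$ be a complete separable metric space. Following \cite{BF20}, consider the problem
\begin{equation*}
(\mathrm P)\quad\left\{
\begin{aligned}
&\text{minimise }\ \varphi(\mu(T))\ \text{ subject to}\\
&\partial_t\mu(t)+\Div\big(v(t,\mu(t),u(t))\mu(t)\big)=0,\quad\mu(0)=\mu^0,\quad u(t)\in U(t,\mu(t))\ \text{a.e.},\\
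&\mu(t)\in\mathcal K(t)\ \text{ for all } t\in[0,T],\quad\mu(T)\in\mathcal Q_T .
\end{aligned}\right.
\end{equation*}
A \textit{trajectory-control pair} consists of an absolutely continuous curve $\mu(\cdot)$ in $\Pcal_c(\R^d)$ and a measurable map $u(\cdot)$ satisfying the second line. It is \textit{admissible} if the third line holds as well. Set $V(t,\mu):=\{v(t,\mu,u):u\in U(t,\mu)\}$.

\begin{hypOCP}
There is an integrable function $m$, and for each ball $K$ there are integrable functions $l_K,L_K$, such that the following holds.
\begin{enumerate}
\item[$(i)$] The sets $U(t,\mu)\subset\Ucal$ are non-empty and compact, measurable in $t$, and $\dH$-continuous in $\mu$.
\item[$(ii)$] The vector $v(t,\mu,u)(x)$ is measurable in $t$ and continuous in $(u,x)$. For almost every $t$ and all $(\mu,u,x)$, its norm is at most $m(t)(1+|x|+\M_1(\mu))$. For almost every $t$, all $u\in\Ucal$ and all $\mu,\nu\in\Pcal(K)$,
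\begin{equation*}
\Lip(v(t,\mu,u);K)\le l_K(t),\qquad\|v(t,\mu,u)-v(t,\nu,u)\|_{C^0(K,\R^d)}\le L_K(t)W_1(\mu,\nu).
\end{equation*}
\item[$(iii)$] The sets $V(t,\mu)$ are convex.
\item[$(iv)$] The cost $\varphi:\Pcal_c(\R^d)\to\R$ is lower semicontinuous on $\Pcal(K)$.
\item[$(v)$] The sets $\mathcal K(t)$ and $\mathcal Q_T$ are closed in $\Pcal_c(\R^d)$.
\end{enumerate}
\end{hypOCP}

\begin{prop}
\label{prop:Control}
Under \textnormal{(OCP)}-$(i),(ii)$, the map $V$ satisfies \textnormal{(D$'$)}, and $\Sol(V)$ is the set of curves which occur in a trajectory-control pair.
\end{prop}

\begin{proof}
The map $u\mapsto v(t,\mu,u)_{|K}$ is continuous, so $V_K(t,\mu)$ is compact. Its distance to any fixed element of $C^0(K,\R^d)$ is measurable in $t$ by Theorem \ref{thm:Select}. This gives (D)-$(i)$, and (D)-$(ii),(iii)$ are immediate. Let $\mu_n\to\mu$ in $\Pcal(K)$. Continuous maps preserve Hausdorff convergence of compact sets, so the sets $v(t,\mu,U(t,\mu_n))_{|K}$ converge to $V_K(t,\mu)$. They are within $L_K(t)W_1(\mu_n,\mu)$ of $V_K(t,\mu_n)$, which proves (D$'$).

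For a trajectory-control pair, the field $v(t,\mu(t),u(t))(x)$ is measurable in $t$ on each closed set $\{t:\mu(t)\in\Pcal(B_n)\}$, being there the composition of a Carath\'eodory map with a measurable one. These sets cover $[0,T]$. The field is thus a global selection, and $\mu(\cdot)\in\Sol(V)$ by Proposition \ref{prop:Global}. Conversely, let $\mu(\cdot)\in\Sol(V)$ be driven by $w(t)\in V_B(t,\mu(t))$. Minimising $\|v(t,\mu(t),u)_{|B}-w(t)\|_{C^0}$ over $u\in U(t,\mu(t))$ gives a measurable control which generates $\mu(\cdot)$.
\end{proof}

\begin{thm}
\label{thm:OCP}
If \textnormal{(OCP)} holds and $(\mathrm P)$ has an admissible pair, then it has an optimal one.
\end{thm}

\begin{proof}
By Proposition \ref{prop:Control} and Theorem \ref{thm:Main}$(a),(b)$, the trajectories of the control system form a compact set of curves in $\Pcal(B_R)$. The admissible ones form a non-empty closed subset, on which the lower semicontinuous function $\mu(\cdot)\mapsto\varphi(\mu(T))$ attains its minimum.
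\end{proof}

This is \cite[Theorem 6]{BF20}. The existence of an admissible pair, which is clearly necessary, is assumed tacitly there. Completeness and separability of $\Ucal$ enter there through the definition of measurable set-valued maps.

\section{An example with non-Lipschitz congestion}
\label{sec:Example}

Suppose that a crowd is steered by a common drift, whose maximal speed decreases with the mass located near the origin. Given a bounded Lipschitz kernel $\Psi:\R^d\to\R^d$ and $\rho(x):=\max\{0,1-|x|\}$, take $\Ucal=B_1$ and
\begin{equation*}
v(t,\mu,u):=\Psi\star\mu+u,\qquad U(t,\mu):=\Big\{u\in\R^d:|u|\le1-\Big(\int\rho\dd\mu\Big)^{1/2}\Big\}.
\end{equation*}
We impose no state constraint and let $\varphi(\mu):=-\mu(E)$, where $E\subset\R^d$ is a closed target. Hypotheses (OCP) hold. The control $u\equiv0$ gives an admissible pair, by Theorem \ref{thm:Main}$(c)$ applied to $\mu\mapsto\{\Psi\star\mu\}$. Theorem \ref{thm:OCP} therefore provides a control which maximises the mass in $E$ at time $T$.

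On the other hand, (D)-$(iv)$ fails already for $\Psi=0$. If $|x|=1$ and $0<s<1$, the measures $\delta_x$ and $\delta_{(1-s)x}$ are at distance $s$, whereas the corresponding velocity sets are at Hausdorff distance $\sqrt s$. So (OCP) does not imply (D), which is why we proved compactness under (D$'$).

\end{document}
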